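# On estimating a periodic drift with errors in variables: the optimal rate for almost every drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $dX_t=f(X_t+Y_t)\,dt+dw_t$, where $f$ is periodic and $Y$ is an unobserved ergodic diffusion with a constant diffusion coefficient $\sigma$. The ratio of the time scales is fixed and the observation time $T$ grows. For Ornstein–Uhlenbeck errors, no estimator of $f$ beats all powers of $\log T$ uniformly over a ball of $C^p$. We show that this barrier is exceptional. Suppose $\sigma\ne1$. Then almost every $f$, with respect to the $p$ times integrated periodic Wiener measure, can be estimated up to a shift with accuracy $\exp(-c\sqrt{\log T\log\log T})$, without knowing the law of $Y$. Apart from the constant $c$, this rate cannot be improved, even when $Y$ is a known Ornstein–Uhlenbeck process.

**Keywords:** fast and slow components, errors in variables, drift estimation, deconvolution, metric entropy

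**AMS subject classification:** Primary 62G05; Secondary 62M05

## 1. Introduction

This paper deals with recovering the drift $f$ in the two-scale system

$$dX_t=f(X_t+Y_t)\,dt+dw_t,\qquad X_0=x_0,\tag{1.1}$$

$$\varepsilon\,dY_t=F(Y_t)\,dt+\sqrt\varepsilon\,G\,dW_t,\qquad Y_0=y_0.\tag{1.2}$$

Here $w$ and $W$ are independent Wiener processes, $f$ has period one, and $G>0$ is a constant. Only $X_t$, $0\le t\le T$, is observed. We keep $\varepsilon>0$ fixed and write $\sigma=G/\sqrt\varepsilon$ and $U=X+Y$.

Liptser and Spokoiny (2000) single out (1.1) as the dynamic form of regression with errors in the regressor. Citing the logarithmic rates of Carroll and Hall (1988) and Fan and Truong (1993), they leave $f$ aside. Instead they estimate the averaged drift $\bar f$, in a more general model and for small $\varepsilon T$. Later work on multiscale inference also aims at the averaged or homogenized coefficients; see Pavliotis and Stuart (2007) and Papavasiliou, Pavliotis and Stuart (2009).

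In (1.1), however, $\bar f$ is only a blurred image of $f$. A Gaussian error damps the $j$th Fourier coefficient by $e^{-cj^2}$, so the averaged equation reveals frequencies only up to the order $\sqrt{\log T}$.

We return to the function $f$ itself. Put

$$L_T=\sqrt{\log T\,\log\log T}.$$

We prove that the worst-case accuracy is indeed at best logarithmic. But if $Y$ is dissipative and $\sigma\ne1$, then Wiener-almost every periodic $C^p$ drift is recovered, up to a shift, with error $e^{-cL_T}$. This is smaller than every power of $1/\log T$. The estimator uses no information about $F$, $G$ or $\varepsilon$, and no replicated measurements or instruments. We also prove that error $e^{-CL_T}$ is unattainable for Ornstein–Uhlenbeck errors of known law.

For independent observations, the corresponding problem is Berkson regression. It was studied by Delaigle, Hall and Qiu (2006) for a known error law, and by Schennach (2013) with instruments. Gassiat, Le Corff and Lehéricy (2022) use dependence between coordinates to deconvolve an unknown noise.

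The closest results concern repeated observations of a randomly shifted curve; see Bigot and Gadat (2010) and Al-Ghattas, Little, Sanz-Alonso and Sweeney (2025). In that setting, higher correlations restore the frequencies lost by averaging, an idea going back to speckle imaging (Lohmann, Weigelt and Wirnitzer, 1983). Generic signals are also known to be easier there than the worst ones (Perry et al., 2019). In those models the shift stays fixed while the whole curve is read. In (1.1) it moves as roughly as the regressor, and the regressor is driven by the response noise.

Our use of short patterns as markers is borrowed from scenery reconstruction (den Hollander and Steif, 2006) and from trace reconstruction of random strings (Holden et al., 2020). For reconstruction of a scenery seen without noise along a Brownian path, see Gross (2020). We know of no earlier rate for estimating $f$ in (1.1), (1.2).

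Section 2 constructs the estimator and Section 3 states its accuracy. Section 4 contains the lower bounds, and Section 5 the proofs. Two auxiliary Gaussian results are proved in the Appendix.

## 2. A template estimator

We first describe the idea informally. At resolution $1/k$, the fine structure of a typical $f$ looks like a random string of length $k$. A piece somewhat longer than $\log k$ occurs only once, so it can serve as a landmark for the hidden position $U$.

Cut such a piece into $n$ blocks of length $m$, correlate the data with each block, and multiply the results. At a wrong position the product is smaller by a factor $m^{-cn}$. If $m$ is a small power of $\log k$, then $n\asymp\log k/\log\log k$ blocks suffice. Each factor costs a power of $k$ in variance. We therefore need $\log T\asymp n\log k$, that is, $\log k\asymp L_T$. The observed displacement of $X$ between two detections then gives the distance between two landmarks.

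### 2.1. Templates

Fix an integer $p\ge1$ and set

$$k=\big\lfloor e^{L_T/\sqrt{4000(p+2)}}\big\rfloor,\quad \ell=\log k,\quad A=\log\ell,\quad m=\lceil\ell^{1/4}\rceil,\quad n=\lceil80\ell/A\rceil,\quad R=\ell^2.$$

*Local units* are obtained by multiplying space by $k$ and time by $k^2$. In these units, (1.1) holds with $f_k(u)=k^{-1}f(u/k)$ in place of $f$, and $Y$ still has diffusion coefficient $\sigma$. We view $U$ on the circle $\mathbb T_k=\mathbb R/k\mathbb Z$.

Fix a smooth even function $\psi$ supported in $(-\frac12,\frac12)$, with $\int\psi=0$ and $\int\psi^2=1$. Fix also a smooth nonzero $\alpha\ge0$ supported in $[\frac13,\frac23]$. Define

$$\chi=(-1)^{p+1}k^{p+3/2}\psi^{(p+1)},\qquad \zeta(u)=\int\chi(z)f_k(u+z)\,dz,\qquad\Gamma=\sqrt{2/\pi}\;\psi*\psi .$$

A *template* is an array $v\in\{-1,1\}^{n\times m}$. Its correlations with $f$ are

$$C_j(u)=\frac1m\sum_{i=1}^m v_{ji}\,\zeta\big(u+2m(j-1)+i\big),\qquad j=1,\dots,n.$$

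Call $y\in\mathbb R^n$ *tame* if $|y_1|+\sum_{j\ge2}|y_j-y_{j-1}|\le\ell\sqrt m$, and put

$$M_v(u)=\sup_{y\text{ tame}}\ \prod_{j=1}^n\big\{m^{-1}+C_j(u+y_j)^2+C_j''(u+y_j)^2\big\}.$$

We say that $f$ is *$k$-regular* if the following hold.

**(R1)** $\|f\|_\infty+\|f'\|_\infty\le\ell$, and $\|\zeta^{(r)}\|_\infty\le\ell$ for $r\le3$.

**(R2)** For every $v$, we have $M_v\le A^{2n}$, and the set $\{M_v>k^{-10}\}$ is covered by $m$ arcs of length $2R$.

**(R3)** Every arc of length $\ell^5$ contains a *landmark*. This is a point $a$ with a template $v_a$ such that $M_{v_a}(u)\le k^{-10}$ for $|u-a|\ge R$, and
$$|C_j(a+y)-\Gamma(y)|+|C_j''(a+y)-\Gamma''(y)|\le m^{-1/4}\qquad(|y|\le2R,\ j\le n).$$

### 2.2. Statistics

We work in local units. Given a centre $c$ and the $j$th row of $v$, let

$$\kappa(t,z)=\frac{\alpha(t)}m\sum_{i=1}^m v_{ji}\,\chi(z-c-i).$$

Dots denote derivatives in time and primes derivatives in space. For a path $X$ on $[0,1]$, put $\beta_t(z)=(X_1-z)/(1-t)$. Let $\mathsf q_t$ be the density at time $t$ of the Brownian bridge from $X_0$ to $X_1$. The *probe* is

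$$\xi=\int_0^1\frac{J(t,X_t)}{\mathsf q_t(X_t)}\,\big(dX_t-\beta_t(X_t)\,dt\big),\qquad J=\tfrac12\kappa''-\dot\kappa-\beta\kappa'.\tag{2.1}$$

The integral is computed with the endpoints as parameters. By the Itô formula it equals an ordinary integral along the path.

Let $Z_1=0,Z_2,\dots,Z_n$ be an auxiliary random walk with step density $A^{-1}(1-|z|/A)_+$. Put $c_j=X_0+2m(j-1)+Z_j$ and $j(i)=\lceil i/2\rceil$. Let $\xi_i$ be the probe on the time interval $[i-1,i]$, with row $j(i)$ and centre $c_{j(i)}$. With $\varphi$ the standard normal density, the *detector* of $v$ is

$$S_v=\mathbf E_Z\prod_{i=1}^{2n}\xi_i\,\frac{\mathbf 1\{|X_i-c_{j(i)}|\le1/2\}}{\varphi(X_i-X_{i-1})}.$$

We need two further statistics, each of duration $k$:

$$V=X_k-X_0,\qquad B_\theta=\sqrt{2\pi k}\,\exp\big(\theta V/\sqrt k-\theta^2/2\big),\quad\theta\in\{-1,0,1\}.$$

Let $\circ$ denote the product of statistics computed on consecutive time intervals. The *words* are

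$$kS_v,\qquad kS_v\circ V,\qquad kS_v\circ B_\theta\circ S_{v'},\qquad kS_v\circ B_0\circ S_{v'}\circ B_0\circ S_{v''}.\tag{2.2}$$

In the original units each word lasts at most $3/k$. Start it at the original times $2i-1$, $1\le i\le T/2$, and average the results. Denote the vector of all these averages by $\hat\Theta$.

### 2.3. The fit

Given $u$, the walk $Z$ and a path $Y$, set

$$\rho_i=\int_0^1\big[\tfrac12\alpha(t)C_{j(i)}''-\dot\alpha(t)C_{j(i)}\big]\big(u+Z_{j(i)}+Y_{i-1+t}-Y_0\big)\,dt.\tag{2.3}$$

The *gain* of $v$ is $g_v(u)=\mathbf E\prod_{i=1}^{2n}\rho_i$, computed with $Y=\sigma W$. With $\tau^2=1+\sigma^2$, define for $k$-periodic $\phi$

$$\mathcal P_\theta\phi(u)=\frac1\tau\int_{\mathbb R}\exp\Big(-\frac{(u'-u-\theta\sqrt k)^2}{2\tau^2k}\Big)\phi(u')\,du'.$$

Let $h$ be a function of period one. We assign to the four kinds of words in (2.2) the numbers

$$\int hg_v,\qquad\int hg_vf,\qquad\int hg_v\,\mathcal P_\theta g_{v'},\qquad\int hg_v\,\mathcal P_0(g_{v'}\mathcal P_0g_{v''}).\tag{2.4}$$

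The integrals are over $u\in\mathbb T_k$, with $h$ and $f$ evaluated at $u/k$. These numbers form a vector $\Theta(f,\sigma,h)$.

For a compact set $\Sigma\subset(0,\infty)\setminus\{1\}$, call $(f,\sigma,h)$ *$\Sigma$-admissible* if:

- $f$ is $k$-regular and $\sigma\in\Sigma$;
- $1/\ell\le h\le\ell$, and $h$ is Hölder of order $1/2$ with constant $\ell$.

Let $\Sigma_k$ increase slowly to $(0,\infty)\setminus\{1\}$, as specified in Section 5.5. Take a sequence of $\Sigma_k$-admissible triples whose vectors $\Theta$ are dense among those of all such triples. Select the first one with $\|\Theta-\hat\Theta\|_\infty\le k^{-1/3}$. The estimator $\hat f_T$ is its first component. If there is no such triple, put $\hat f_T=0$.

## 3. Accuracy of the template estimator

### 3.1. Conditions

Let $\Pi$ be the law of

$$f(u)=\mathsf z_0+\sqrt2\sum_{j\ge1}(2\pi j)^{-p-1}\big(\mathsf z_j\cos2\pi ju+\mathsf z_j'\sin2\pi ju\big),$$

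where the coefficients are independent and standard normal. Under $\Pi$, the derivative $f^{(p)}$ is a Brownian bridge minus its mean. Thus $\Pi$ is the periodic version of the $p$ times integrated Wiener measure. It has full support in the periodic $C^p$ functions.

On the hidden process we impose two conditions.

**(H1)** $F$ is Lipschitz, and $yF(y)\le-\kappa_0y^2$ for some $\kappa_0>0$ and all large $|y|$.

**(H2)** $\sigma\ne1$, that is, $\varepsilon\ne G^2$.

Replacing $(f,Y)$ by $(f(\cdot+c),Y-c)$ does not change $X$. We therefore use the losses

$$d_q(f,g)=\inf_c\|f(\cdot+c)-g\|_{L^q[0,1]}.$$

### 3.2. The upper bound

**THEOREM 3.1.** *There is an absolute constant $c>0$ such that, for each $p\ge1$, the following holds on a set $\mathcal G$ with $\Pi(\mathcal G)=1$. For every $f\in\mathcal G$, all $F,G,\varepsilon$ satisfying (H1) and (H2), and all $x_0,y_0$,*

$$\mathbf P\Big(d_\infty(\hat f_T,f)>e^{-cL_T/\sqrt p}\Big)\le e^{-cL_T/\sqrt p}$$

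*for all sufficiently large $T$.*

### 3.3. Some remarks

*3.3.1. Scope.* The estimator and the set $\mathcal G$ depend only on $p$. The time from which the bound holds depends on the true system. The result concerns the information in the data: the procedure is not meant for computation, and we make no claim when $\varepsilon$ decreases with $T$.

*3.3.2. The value $\sigma=1$.* Condition (H2) holds for all small $\varepsilon$. It enters through the factor $1-\sigma^4$ in (5.5), which reflects an exact cancellation.

To see this, take $F=0$, $\sigma=1$ and $\int_0^1f=0$. Put $\lambda(u)=\exp\int_0^uf$, and give $Y_0$ modulo one a density proportional to $\lambda(x_0+y)$. Then $\lambda(X_t+y)$ solves the Zakai equation and has constant mass. Hence $X$ is a Wiener process for every such $f$. This is an intertwining in the sense of Rogers and Pitman (1981). We do not know the rate at $\sigma=1$ under (H1).

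## 4. Lower bounds

In this section $Y$ is an Ornstein–Uhlenbeck process, $dY_t=-\lambda Y_t\,dt+\sigma\,dW_t$. The values $\lambda,\sigma>0$ and $x_0,y_0$ are fixed and known. Write $\mathbf P_f^T$ for the law of $X$ on $[0,T]$. Let $\mathcal C_M$ be the set of periodic $f$ with $\|f\|_\infty+\|f'\|_\infty\le M$.

The first result says that the experiment has subpolynomial entropy.

**THEOREM 4.1.** *For each $M$ there is $K$ such that, for large $T$, the family $\{\mathbf P_f^T:f\in\mathcal C_M\}$ is covered by $\exp(e^{331L_T})$ total variation balls of radius $Ke^{-L_T/2}$.*

**THEOREM 4.2.** *For each $M$ there is $K$ such that, for large $T$ and every estimator $f_T^*$,*

$$\int_{\mathcal C_M}\mathbf P^T_f\Big(d_2(f,f_T^*)\le e^{-340(p+1)L_T}\Big)\,\Pi(df)\le Ke^{-L_T/2}.$$

The bounds in Theorems 3.1 and 4.2 are summable along $T=2^j$. Since $d_2\le d_\infty$, the Borel–Cantelli lemma gives the exact order.

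**COROLLARY 4.1.** *Let $\sigma\ne1$. For $\Pi$-almost every $f$, almost surely along $T=2^j$,*

$$\log\frac1{d_\infty(\hat f_T,f)}\asymp\sqrt{\log T\,\log\log T}.$$

*For any other sequence of estimators, the left side is eventually at most $340(p+1)L_T$, in the same sense.*

The exceptional set of drifts cannot be dispensed with in a uniform statement.

**THEOREM 4.3.** *There is $c_p>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{f^*_T}\ \sup_{\|f\|_{C^p}\le1}\mathbf P_f^T\big(d_2(f,f^*_T)\ge c_p(\log T)^{-3p}\big)\ge\tfrac12 .$$

## 5. Proofs

The letters $K$ and $c$ denote generic positive constants. In Sections 5.1–5.5 and in the Appendix, $a\lesssim b$ means $a\le k^{o(1)}b$. A quantity is *negligible* if it is smaller than every power of $1/k$. It is *moderate* if its modulus lies between $k^{-o(1)}$ and $k^{o(1)}$. Note that $K^n$, $A^n$ and $e^{Km^2}$ are moderate, while $(K\ell)^{2n}\le k^{200}$.

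### 5.1. Bounds for the gain

Let $f$ be $k$-regular. Call $Y$ *calm* during a detector if its oscillations over the intervals $[2j-2,2j]$, $j\le n$, sum to at most $\ell\sqrt m/4$. For $Y=\sigma W$, the exponential Chebyshev inequality bounds the probability of the contrary by $K^ne^{-\ell\sqrt m/4}$, which is negligible.

If $Y$ is calm, then $(Z_j+Y_{t_j}-Y_0)_j$ is tame for any $t_j\in[2j-2,2j]$, because $nA\le81\ell$. Define $\bar\rho_i$ by replacing the square bracket in (2.3) with $K\{m^{-1}+C_{j(i)}^2+(C_{j(i)}'')^2\}^{1/2}$. Treating even and odd $i$ separately, we obtain for calm $Y$

$$\max(|\rho_i|,m^{-1/2})\le\bar\rho_i,\qquad\prod_i\bar\rho_i\le K^{2n}M_v(u).\tag{5.1}$$

For arbitrary $Y$ we have $|\rho_i|\le K\ell$. Together with (R2), this gives

$$\|M_v\|_1\lesssim1,\qquad\|g_v\|_1\lesssim1,\qquad|g_v|\le k^{-9}\ \text{ on }\{M_v\le k^{-10}\}.\tag{5.2}$$

These bounds are uniform in $v$, in $k$-regular $f$, and in bounded $\sigma$.

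### 5.2. The means of the words

**PROPOSITION 5.1.** *Assume (H1), and let $f\in C^p$ be $k$-regular for all large $k$. There is a random function $h$, with $1/K\le h\le K$ and Hölder constant of order $1/2$ at most $K$, such that*

$$\mathbf P\big(\|\hat\Theta-\Theta(f,\sigma,h)\|_\infty>\tfrac12k^{-1/3}\big)=O(k^{-10}).$$

*Proof.* Given the whole path $Y$, the process $X$ is Markov with drift $f_k(\cdot+Y_t)$. We first compute the effect of each factor of a word.

*Detectors.* Apply Girsanov's theorem and Proposition 6.1 on each unit interval. For bounded $\Psi$, and with $u=U_0$ in (2.3), this gives

$$\mathbf E[S_v\Psi(U_{2n})\mid X_0,Y]=\mathbf E_Z\int\prod_{i=1}^{2n}(\rho_i+r_i)\,\Psi(x_{2n}+Y_{2n})\,dx_1\cdots dx_{2n}.\tag{5.3}$$

The integral is over the unit cube $|x_i-c_{j(i)}|\le1/2$, and $|r_i|\lesssim k^{-1/2}$ uniformly. For calm $Y$, (5.1) shows that deleting the $r_i$ changes the product by $\lesssim k^{-1/2}M_v(u)$. For calm $Y$ we also have $|x_{2n}+Y_{2n}-u|\le R$.

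*The factors $B_\theta$.* Use (6.1) with time $k$ and drift bound $K/k$. Given $Y$, the density of $V$ multiplied by $B_\theta$ is

$$e^{-(x-\theta\sqrt k)^2/2k}+O\big(k^{-1/2}e^{-x^2/4k}\big).\tag{5.4}$$

*The case $F=0$.* Here $U$ is Markov on $\mathbb T_k$. Call $\Psi_0$ *slow* if $|\Psi_0|\lesssim1$ and its Lipschitz constant is $\lesssim k^{-1/2}$. If $\Psi_0$ is slow and $|\Psi-\Psi_0|\lesssim k^{-1/2}$, then (5.3) yields

$$\big|\mathbf E_u[S_v\Psi(U_{2n})]-g_v(u)\Psi_0(u)\big|\lesssim k^{-1/2}\big(M_v(u)+k^{-10}\big).$$

By (5.4),

$$\mathbf E_u[B_\theta\phi(U_k)]=\mathcal P_\theta\phi(u)+O(k^{-1/2}\|\phi\|_1),$$

and $\mathcal P_\theta\phi$ is slow when $\|\phi\|_1\lesssim1$. Finally, $\mathbf E_uV=f(u/k)+O(k^{-1/2})$.

We now work backwards through a word, using (5.2). Its mean given $U_0=u$, divided by $k$, is the function multiplying $h$ in (2.4), with an error $\lesssim k^{-1/2}(M_v(u)+k^{-10})$.

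*General $F$.* By (5.1)–(5.4), the mean of a word given $X_0$ and $Y$ is always at most $k^K$ in modulus. It is $\lesssim kM_v(U_0)$ if $Y$ is calm during every detector.

Suppose $|Y|\le\ell$, in the original units, at the start of the word. Then $|Y|\le2\ell$ throughout the word, and $Y$ is calm, except with negligible probability. By Pinsker's inequality, removing $F$ changes the law of $Y$ during the word by at most $K\ell/\sqrt k$ in total variation. So the preceding error bound remains valid. Under (H1) we have $\sup_t\mathbf Ee^{cY_t^2}<\infty$, so a start with $|Y|>\ell$ has negligible probability.

*Averaging.* Return to the original units, and let $(\mathcal F_t)$ be the filtration of $(X,Y)$. Let $h_i$ be the density of $U_{2i-1}$ modulo one given $\mathcal F_{2i-2}$. Let $h$ be the average of the $h_i$.

Conditionally also on $Y$, the process $X$ has unit diffusion coefficient and bounded drift. By (6.1), its density modulo one lies between $1/K$ and $K$ after any time in $[\frac12,1]$. Duhamel's formula then gives the Hölder bound, since the gradient of the heat semigroup maps $L^\infty$ to $C^{1/2}$ with norm at most $Kt^{-3/4}$. Hence $h$ has the stated properties.

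Integrate the error bound against $h_i$. The average of the $\mathcal F_{2i-2}$-conditional means then differs from $\Theta(f,\sigma,h)$ by $\lesssim k^{-1/2}$, apart from a term of negligible expectation that is common to all words.

It remains to control an average of martingale differences. By Proposition 6.1, each of the at most $6n$ probe steps has conditional second moment at most $k^{2p+3}e^{Km^2}$. Since $n\ell\sim\log T/(25(p+2))$, the second moment of a word is at most

$$\exp\{(12p+18+o(1))\,n\ell\}\le\sqrt T.$$

There are at most $6\cdot2^{3nm}=T^{o(1)}$ words. By Chebyshev's inequality, all the martingale averages are below $1/k$ outside an event of probability $T^{-1/2+o(1)}$. ∎

### 5.3. The gain at a landmark

**PROPOSITION 5.2.** *The number $\gamma_a=\int g_{v_a}$ is moderate, uniformly over $k$-regular $f$, its landmarks $a$, and $\sigma$ in a compact subset of $(0,\infty)\setminus\{1\}$.*

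*Proof.* The upper bound is in (5.2). For the lower bound take $a=0$. Replace $C_j$ and $C_j''$ by their restrictions to $[-2R,2R]$, extended by zero to $\mathbb R$, and integrate the resulting gain over $\mathbb R$. By (5.1) and (R3), this changes $\gamma_a$ by $O(k^{-8})$. The new functions are within $m^{-1/4}$ of $\Gamma$ and $\Gamma''$ everywhere.

Let $\mathcal B_j\phi(u)=\mathbf E[\rho\rho^+\phi(u+\sigma W_2)]$. Here $\rho$ and $\rho^+$ are the integrals (2.3) for row $j$, taken along $u+\sigma W$ on $[0,1]$ and $[1,2]$. Define $\mathcal B$ in the same way with $\Gamma$ in place of $C_j$. Put $e=\mathcal B1$ and $d=\int e$.

Write $\lambda=\omega^2/2$. Integration by parts gives

$$\int(\dot\alpha+\lambda\alpha)e^{\pm\sigma^2\lambda t}dt=\lambda(1\mp\sigma^2)\int\alpha e^{\pm\sigma^2\lambda t}dt.$$

Hence, by Plancherel's identity,

$$d=\frac{1-\sigma^4}{2\pi}\int|\hat\Gamma(\omega)|^2\lambda^2\iint\alpha(s)\alpha(t)e^{-\sigma^2\lambda(1+t-s)}\,ds\,dt\,d\omega.\tag{5.5}$$

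Thus $|d|$ is bounded away from zero.

Let $\mathcal S$ be convolution with $(1-|u|/A)_+$. Put $q_n=\mathcal B_n1$ and $q_j=\mathcal B_j\mathcal Sq_{j+1}$. The modified gain is $A^{1-n}q_1$. With $\|q\|=\sup_x\int_x^{x+A}|q|$, we have

$$\|\mathcal Sq\|_\infty\le2\|q\|,\qquad\|(\mathcal Sq)'\|_\infty\le2\|q\|/A,\qquad\|\mathcal Sq\|_1\le A\|q\|_1 .$$

Since $\Gamma$ has compact support, $\|\mathcal B\phi-\phi(0)e\|_1\le K\|\phi'\|_\infty$. Moreover, $\mathcal B_j-\mathcal B$ has norm at most $Km^{-1/4}$ on both $L^1$ and $L^\infty$. Set $t_n=1$ and $t_j=\mathcal Sq_{j+1}(0)$. It follows that

$$\|q_j-t_je\|\le\delta\|q_{j+1}\|,\qquad\|q_j-t_je\|_1\le\delta\|q_{j+1}\|_1,\tag{5.6}$$

where $\delta=K(A^{-1}+Am^{-1/4})\to0$. Also $\|q_n-e\|\le\delta$ and $\mathcal Se(0)\to d$.

Suppose $\|q_{j+1}/t_{j+1}-e\|\le|d|/8$. Then $|t_j|\ge|d\,t_{j+1}|/2$, and (5.6) gives $\|q_j/t_j-e\|\le K\delta\le|d|/8$. By induction these bounds hold for all $j$.

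Now put $x_j=\|q_j/t_j-e\|_1$. The second bound in (5.6) gives $x_j\le K\delta(1+x_{j+1})$. Since $x_n\le KR$ and $2^{-n}R\to0$, we get $x_1\to0$. Therefore $|\int q_1|\ge(|d|/2)^n$, and the claim follows because $(|d|/2A)^n$ is moderate. ∎

### 5.4. Stability

**PROPOSITION 5.3.** *There is an absolute constant $c_0>0$ with the following property for $k\ge k_0(\Sigma)$. If $(f,\sigma,h)$ and $(\tilde f,\tilde\sigma,\tilde h)$ are $\Sigma$-admissible and their vectors $\Theta$ differ by at most $2k^{-1/3}$, then $d_\infty(f,\tilde f)\le k^{-c_0}$.*

*Proof.* We write $\approx$ for equality up to $k^{-c}$, where the absolute constant $c>0$ may decrease from line to line. This relation survives multiplication and division by moderate quantities. Objects belonging to the second triple carry a tilde. Put $s=\tilde\tau\sqrt k$, and let $\nu$ be the normal density of variance $s^2/2$, wrapped on $\mathbb T_k$.

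*Step 1: a landmark of $f$ selects a single position for $\tilde f$.* Fix a landmark $a$ of $f$ and put $\mu=\tilde g_{v_a}$. We claim that there are a point $b_a$ and a moderate number $\omega_a$ such that

$$\|\mu*\nu-\omega_a\nu(\cdot-b_a)\|_1\approx0.\tag{5.7}$$

Take landmarks $b,b'$ of $\tilde f$, and consider the word with templates $(\tilde v_b,v_a,\tilde v_{b'})$. By (5.2) and (R3), its value for the first triple is

$$\approx\gamma_a\;\mathcal P_0(hg_{\tilde v_b})(a)\;\mathcal P_0g_{\tilde v_{b'}}(a).$$

This is a function of $b$ times a function of $b'$. Its value for the second triple is

$$\approx\tilde\tau^{-2}\tilde h(b)\tilde\gamma_b\tilde\gamma_{b'}Q(b,b'),\qquad Q(b,b')=\int\mu(u)N(u-b)N(u-b')\,du,$$

where $N$ is the periodization of $e^{-u^2/2s^2}$. The factors in front of $Q$ are moderate by Proposition 5.2. Hence

$$Q(b,b)Q(b',b')\approx Q(b,b')^2.$$

This extends to all $b,b'$, because landmarks are $\ell^5$-dense and $Q$ has Lipschitz constant $\lesssim k^{-1/2}$.

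Put $H=s\sqrt\pi\,\mu*\nu$. For $|sx|\le k/2$, multiplying the Gaussian kernels gives $Q(b,b+sx)=e^{-x^2/4}H(b+sx/2)$, up to a negligible error. Thus

$$H(b)H(b+sx)\approx e^{-x^2/2}H(b+sx/2)^2.\tag{5.8}$$

By (R2) and (5.2), $|H|\le k^{-8}$ outside a set of measure $\lesssim s$. The word $kS_{v_a}$ and the Hölder continuity of $\tilde h$ give

$$h(a)\gamma_a\approx\int\tilde h\mu\approx\int\tilde h\,(\mu*\nu).$$

Consequently $\max|H|$ is moderate. Let $b_a$ be a point where this maximum is attained. Put $\omega_a=H(b_a)$ and $r(x)=H(b_a+sx)/\omega_a$.

We have $|r|\le1$, $r(0)=1$, $r'(0)=0$ and $|r''|\lesssim1$. So $E(x)=|r(x)-e^{-x^2}|$ satisfies $E(x)\lesssim x^2$. By (5.8),

$$E(x)\le\delta+2E(x/2),\qquad\delta=k^{-c}.$$

Iterate $j$ times, with $2^j\asymp\delta^{-1/2}$. For $|x|\le\ell$ this gives $E(x)\lesssim2^j\delta+2^{-j}x^2\lesssim\sqrt\delta$. For $|x|>\ell$, (5.8) gives $|r(x)|\le\delta+e^{-\ell^2/2}$ directly.

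Thus $H\approx\omega_as\sqrt\pi\,\nu(\cdot-b_a)$ uniformly. Both sides are at most $k^{-8}$ outside a set of measure $\lesssim s$, and (5.7) follows.

*Step 2: the values agree.* By (5.7), the words $kS_{v_a}$ and $kS_{v_a}\circ V$ give

$$h(a)\gamma_a\approx\tilde h(b_a)\omega_a,\qquad h(a)\gamma_af(a/k)\approx\tilde h(b_a)\omega_a\tilde f(b_a/k).$$

Hence $f(a/k)\approx\tilde f(b_a/k)$.

*Step 3: the distances agree.* Take landmarks $a$ and $a'=a+D\sqrt k$ of $f$, with $|D|\le1$. Let $\tilde D\sqrt k$ be the representative of $b_{a'}-b_a$ in $[-k/2,k/2)$.

The operator $\tilde{\mathcal P}_\theta$ is a shift of convolution with $\sqrt{2\pi k}\,\nu*\nu$. Also $\tilde h\,(\nu*\phi)\approx\nu*(\tilde h\phi)$ whenever $|\phi|\lesssim1$. We may therefore apply (5.7) to both templates of the word $kS_{v_a}\circ B_\theta\circ S_{v_{a'}}$, and obtain

$$\frac{h(a)\gamma_a\gamma_{a'}}\tau\,e^{-(D-\theta)^2/2\tau^2}\approx\frac{\tilde h(b_a)\omega_a\omega_{a'}}{\tilde\tau}\,e^{-(\tilde D-\theta)^2/2\tilde\tau^2}.$$

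The left side is moderate. Divide the relations for $\theta=\pm1$ by the one for $\theta=0$ and take logarithms:

$$(1\mp2D)/\tau^2\approx(1\mp2\tilde D)/\tilde\tau^2.$$

It follows that $\tau\approx\tilde\tau$ and $D\approx\tilde D$.

Any landmark is reached from a fixed one in at most $3\sqrt k$ such steps. Each step adds an error of at most $k^{1/2-c}$. So $(b_a-a)/k$ is constant modulo one, up to $3k^{-c}$. Step 2, the density of landmarks and (R1) finish the proof. ∎

### 5.5. Proof of Theorem 3.1

Let $\mathcal G$ consist of the $f\in C^p$ that are $k$-regular for all large $k$. By Proposition 6.2 and the Borel–Cantelli lemma, $\Pi(\mathcal G)=1$.

Exhaust $(0,\infty)\setminus\{1\}$ by increasing compact sets $\Sigma^{(j)}$. Let $\Sigma_k$ be the last one with $j\le k$ and $k_0(\Sigma^{(j)})\le k$.

For $f\in\mathcal G$ and large $k$, the triple of Proposition 5.1 is $\Sigma_k$-admissible. With probability $1-O(k^{-10})$, the selection in Section 2.3 therefore succeeds, and the selected vector is within $2k^{-1/3}$ of $\Theta(f,\sigma,h)$. Proposition 5.3 gives $d_\infty(\hat f_T,f)\le k^{-c_0}$. It remains to insert the value of $k$. ∎

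### 5.6. A comparison of two drifts

For the rest of Section 5 we use the original units and the setting of Section 4. Let $\Lambda=\log T$. Choose $\eta$ and an integer $r$ such that

$$T^{-1}\le\eta\le\Lambda^{-2},\qquad r\le\Lambda,\qquad(6M^2\eta)^r\le T^{-12}.\tag{5.9}$$

Put $\delta=\eta/\lceil\eta T^3\rceil$ and $e_f(u,d)=\exp\{f(u)d-f(u)^2\delta/2\}-1$. With $\mathsf p_t$ the transition density of $Y$, define

$$\begin{aligned}\Omega_f(\vartheta)=\int_{\mathbb R^q}&\mathsf p_{t_1}(y,u_1-x_1)\prod_{i=1}^{q-1}\mathsf p_{t_{i+1}-t_i}(u_i-x_i,u_{i+1}-x_{i+1})\\&\times\mathsf p_{t_*-t_q}(u_q-x_q,y')\prod_{i=1}^qe_f(u_i,d_i)\,du.\end{aligned}$$

The argument $\vartheta$ collects all the parameters. They range over $1\le q\le r$ and

$$t_1\ge\eta,\qquad t_{i+1}-t_i\ge\delta,\qquad t_q+\eta\le t_*\le1,$$

$$|x_i|,|y|\le\Lambda,\qquad|y'|\le2\Lambda,\qquad|d_i|\le1,\qquad|x_{i+1}-x_i|\le\Lambda\sqrt{t_{i+1}-t_i}.\tag{5.10}$$

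**PROPOSITION 5.4.** *If $f,\tilde f\in\mathcal C_M$ and $\sup_\vartheta|\Omega_f-\Omega_{\tilde f}|\le e^{-\Lambda^3}$, then $\|\mathbf P_f^T-\mathbf P_{\tilde f}^T\|_{TV}\le K\sqrt\eta$ for large $T$.*

*Proof.* Round the horizon up to a multiple of $\eta$. Freeze the drift $f(U_t)$ between the points of the grid $\delta\mathbb N$. The Kullback distance to the original model is at most $KT\delta$, so the total variation distance is at most $K/T$.

Let $\mathbf Q$ be the law under which $X$ is a Wiener process independent of $Y$. The frozen model has density $\prod_t(1+e_{f,t})$ with respect to $\mathbf Q$, where $e_{f,t}=e_f(U_t,X_{t+\delta}-X_t)$. The $e_{f,t}$ are martingale differences with conditional variance at most $2M^2\delta$.

Divide time into cells of length $\eta$, and write the product over cell $i$ as $1+D_i^f$. Expand $\prod_i(1+D_i^f)$ over sets of cells. In each term, replace $f$ by $\tilde f$ one maximal run of consecutive cells at a time. Resumming gives

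$$\begin{aligned}\prod_i(1+D_i^f)&-\prod_i(1+D_i^{\tilde f})\\&=\sum_{a\le b}\ \prod_{i<a-1}(1+D_i^f)\ \big(D^f_{ab}-D_{ab}^{\tilde f}\big)\prod_{i>b+1}(1+D_i^{\tilde f}),\end{aligned}\tag{5.11}$$

where $D_{ab}^f=\prod_{i=a}^bD_i^f$. Cells $a-1$ and $b+1$ carry no factor.

The term $D_{ab}^f$ is a sum of products $e_{f,t_1}\cdots e_{f,t_q}$ over sets of grid points meeting each cell of the run. In particular $q\ge b-a+1$. Group the products of order $q$ by their last point and iterate. This bounds the conditional second moment of their sum by

$$\frac{(q\eta/\delta)^q}{q!}(2M^2\delta)^q\le(6M^2\eta)^q.\tag{5.12}$$

The outer products in (5.11) are positive, with conditional mean one given $Y$ and the past. So the terms with $a=1$ have total $L^1$ norm at most $K\sqrt\eta$. There are at most $4T^4$ other terms. In each of them, the orders $q>r$ contribute at most $2T^{-6}$, by (5.9).

For the remaining orders, condition on $X$ and on $Y$ outside $((a-2)\eta,(b+1)\eta)$. The outer products are then measurable. Shift this window to $[0,t_*]$. By periodicity we may assume that $X$ starts in $[0,1]$.

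The probability that $|Y|>\Lambda$ at the start is at most $e^{-c\Lambda^2}$. Otherwise, (5.10) holds for all choices of grid points, outside an event of conditional probability $e^{-c\Lambda^2}$. By (5.12) and the Cauchy–Schwarz inequality, these exceptions contribute $o(T^{-6})$.

When (5.10) holds, the conditional mean of $\prod_ie_{f,t_i}$ is $\Omega_f(\vartheta)/\mathsf p_{t_*}(y,y')$. After integration over $y'$, the contribution is at most

$$4\Lambda r\delta^{-r}e^{-\Lambda^3}=o(T^{-6}).$$

Summing over $a,b$ and conditioning further on $X$ alone proves the claim. ∎

### 5.7. Proofs of Theorems 4.1 and 4.2

Take $\eta=e^{-L_T}$ and $r=\lceil13\Lambda/L_T\rceil$. Then (5.9) holds for large $T$. Restricting the integral $\Omega_f$ to $|u_i|\le\Lambda^3$ changes it by at most $e^{-c\Lambda^6}$. On this cube we approximate each factor, within $e^{-\Lambda^4}$, by a Taylor polynomial of the exponential.

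1. The factor $e_f(u,d)$ is replaced by a polynomial in $f(u)$ of degree at most $2\Lambda^4$.

2. The two outer kernels are multiples of $e^{-Q}$, with $Q$ quadratic and $0\le Q\le K\Lambda^6/\eta$. They are replaced by polynomials of degree less than $\eta^{-2}$.

3. Consider an inner kernel with time step $s\in(4^{-j-1},4^{-j}]$, where $j\le K\Lambda$. It is a multiple of $e^{-Q}$, with $Q$ quadratic and
$$Q\asymp\big(u_{i+1}-u_i+O(\Lambda^3\sqrt s)\big)^2/s.$$
Where $|u_{i+1}-u_i|>\Lambda^42^{-j}$, we have $Q\ge c\Lambda^8$ and replace the kernel by zero. Elsewhere $Q\le K\Lambda^8$, and $\Lambda^9$ Taylor terms suffice. All these approximants lie in one linear space of functions of $(u_i,u_{i+1})$, of dimension at most $\Lambda^{20}$.

In each case the coefficients depend on $\vartheta$ but not on $f$. Every factor is bounded by $K\delta^{-1/2}$, so the total error in $\Omega_f$ is at most $e^{-\Lambda^4/2}$.

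Multiply out and integrate. The approximation to $\Omega_f(\cdot)$ then lies in a linear space that does not depend on $f$, of dimension

$$\mathsf D\le r\,\eta^{-4}\Lambda^{25r}\le e^{330L_T}.$$

Also $|\Omega_f|\le K^r\eta^{-1/2}\le e^{K\Lambda}$. By the volume bound for balls in a normed space, $\mathcal C_M$ splits into at most $\exp(2\mathsf D\Lambda^3)$ classes, within each of which $\Omega_f$ varies by at most $e^{-\Lambda^3}$. Proposition 5.4 now gives Theorem 4.1.

For Theorem 4.2, put $\varrho=e^{-340(p+1)L_T}$ and $J=\lfloor e^{335L_T}\rfloor$, and fix a function $g$. Suppose $f\in\mathcal C_M$ and $d_2(f,g)\le\varrho$. Then $f$ is within $2\varrho$, in $L^2$, of one of $\lceil M/\varrho\rceil$ fixed translates of $g$. Looking at the first $J$ cosine coefficients, we get

$$\Pi\{f\in\mathcal C_M:d_2(f,g)\le\varrho\}\le\lceil M/\varrho\rceil\prod_{j\le J}2\varrho(2\pi j)^{p+1}\le e^{-J}.$$

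Let $f_i$ be representatives of the classes. For every $f\in\mathcal C_M$,

$$\mathbf P_f^T\big(d_2(f,f_T^*)\le\varrho\big)\le K\sqrt\eta+\sum_i\mathbf P_{f_i}^T\big(d_2(f,f_T^*)\le\varrho\big).$$

By Fubini's theorem, the $\Pi$-integral of the sum is at most $\exp(e^{331L_T}-J)=o(\sqrt\eta)$. ∎

### 5.8. Proof of Theorem 4.3

Take $\eta=\Lambda^{-2}$ and $r=\lfloor\Lambda\rfloor$, so that (5.9) holds. With $N=\lceil\Lambda^3\rceil$, let

$$f_z(u)=a_p\big\{\cos2\pi u+N^{-p}\cos2\pi N(u-z)\big\}.$$

Here $a_p>0$ is chosen so that $\|f_z\|_{C^p}\le1$ for real $z$.

The function $z\mapsto\Omega_{f_z}(\vartheta)$ has period $1/N$. Substitute $u_i\to u_i+z$ in its definition, and continue analytically to $|\operatorname{Im}z|\le1$. The substitution removes $z$ from the high harmonic, so the factors $e_{f_z}$ stay bounded. The modulus of each inner kernel grows by at most a factor $K$, and that of each outer kernel by at most $e^{K/\eta}$.

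The function is therefore bounded by $e^{K\Lambda^2}$ in the strip, and its $j$th Fourier coefficient is at most $e^{K\Lambda^2-2\pi N|j|}$. Hence it varies by less than $e^{-\Lambda^3}$ on the real line. By Proposition 5.4, the total variation distance between the laws for $f_0$ and $f_{1/(2N)}$ tends to zero.

A shift by at most $1/(4N)$ leaves the high harmonics of these two functions out of phase by at least $\pi/2$. A larger shift, modulo one, separates their first harmonics by at least $ca_p/N$. So $d_2(f_0,f_{1/(2N)})\ge ca_pN^{-p}$, and the two-point testing bound completes the proof. ∎

## 6. Appendix. Two Gaussian estimates

### 6.1. Probes under the Brownian bridge

Under the Brownian bridge on $[0,t]$ we have $dX=d\tilde w+\beta\,ds$, where $\tilde w$ is a Wiener process and $\beta=(X_t-X_s)/(t-s)$. For a drift with $|b(s,z)|\le B$, let

$$\mathcal E=\exp\Big(\int b\,dX-\frac12\int b^2ds\Big).$$

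By Girsanov's theorem, the transition density with drift $b$ is the Gaussian density times the bridge mean of $\mathcal E$. Moreover,

$$|\log\mathcal E|\le B|X_t-X_0|+B^2t+B\sqrt t\,\Xi,\tag{6.1}$$

where $\Xi$ has a sub-Gaussian tail with absolute constants. Indeed, $\int b\,d\tilde w$ has quadratic variation at most $B^2t$, and $\beta$ is Gaussian with mean $(X_t-X_0)/t$ and variance at most $1/(t-s)$.

**PROPOSITION 6.1.** *Let $b(t,z)$ be continuous, with $|\partial_z^rb|\le Kk^{-r-1}$ for $0\le r\le p$. Consider a bridge on $[0,1]$ whose endpoints are within $3m$ of the centre $c$. Then the probe (2.1) satisfies*

$$\mathbf E\,\xi^2\mathcal E\le k^{2p+3}e^{Km^2},\qquad\Big|\mathbf E\,\xi\mathcal E-\iint(\tfrac12\kappa''-\dot\kappa)\,b\,dz\,dt\Big|\lesssim k^{-1/2}.$$

For $b(t,z)=f_k(z+Y_t)$ the double integral is the quantity (2.3).

*Proof.* The integrand in (2.1) is bounded by $k^{p+3/2}e^{Km^2}$. This gives the same bound for the $L^4$ norm of $\xi$. With (6.1), the first assertion follows.

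*The linear term.* Let $\xi_t$ be the martingale (2.1) stopped at $t$. For a test function $\phi$, the Itô formula gives

$$\frac d{dt}\mathbf E\,\xi_t\phi(X_t)=\mathbf E\,\xi_t(\tfrac12\phi''+\beta\phi')(X_t)+\int J\phi'\,dz.$$

By the definition of $J$, the signed density $\kappa'(t,\cdot)$ solves the same forward equation, also with zero initial value. Hence $\mathbf E\,\xi_t\phi(X_t)=\int\kappa'\phi\,dz$. For $I=\int b\,dX$ we obtain

$$\mathbf E\,\xi I=\iint(J+\beta\kappa')\,b=\iint(\tfrac12\kappa''-\dot\kappa)\,b.$$

*Orthogonality.* Let $P$ belong to the sum of the Wiener chaoses of $\tilde w$ of orders at most $p+1$. Then $P=\mathbf EP+\int H_t\,d\tilde w_t$, with $H_t$ of order at most $p$. Therefore $\mathbf E[H_t\mid X_t=z]$ is a polynomial in $z$ of degree at most $p$.

Since $\kappa$ is a derivative of order $p+1$ and $\beta$ is affine, $J(t,\cdot)$ annihilates such polynomials. So

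$$\mathbf E\,\xi P=\iint J(t,z)\,\mathbf E[H_t\mid X_t=z]\,dz\,dt=0.$$

*The remainder.* By (6.1), in $L^2$,

$$\mathcal E-1-I=-\frac12\int b^2dt+\sum_{r=2}^{p+1}\frac{(\log\mathcal E)^r}{r!}+O(m^Kk^{-p-2}).$$

In the displayed terms, replace $b$ by its Taylor polynomial of degree $p-1$ at $z=c$. The error in $b$ is at most $Kk^{-p-1}|z-c|^p$. Each term is at least quadratic in $b$, so the total change is $O(m^Kk^{-p-2})$.

What remains is a sum of products of two kinds of integrals:

- $\int a(t)(X_t-c)^r\,dX_t$, with $|a|\le Kk^{-r-1}$;
- $\int a(t)(X_t-c)^r\,dt$, with $|a|\le Kk^{-r-2}$.

A product carrying the power $k^{-j}$ has chaos order at most $j$. It is thus either orthogonal to $\xi$ or $O(m^Kk^{-p-2})$ in $L^2$. Since $\|\xi\|_2\lesssim k^{p+3/2}$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 6.2. Regularity of a random drift

**PROPOSITION 6.2.** *For large $k$, $\Pi(f\text{ is not }k\text{-regular})\le k^{-2}$.*

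*Proof.* Since $\int\psi=0$, under $\Pi$ the field $\zeta$ is the convolution of $\psi$ with standard white noise on $\mathbb T_k$. By Gaussian concentration, (R1) fails with negligible probability.

*Disjoint windows.* Let $y$ be tame. Call $j$ a *record* if $mj+y_j\ge mi+y_i$ for all $i<j$. Across a run of $r$ non-records, $y$ drops by more than $mr$. So there are at most $\ell/\sqrt m=o(n)$ non-records.

At records, the positions $u+y_j+2m(j-1)$ are at least $m$ apart. The corresponding pairs $(C_j,C_j'')$ therefore use the noise in disjoint windows, all inside $(u-R/2,u+R/2)$.

Round these positions down to the lattice $\mathbb Z/\lceil\ell^2\rceil$. The windows stay disjoint, and under (R1) the values change by at most $1/\ell$. Call the set of records, together with the rounded positions, a *chain*. There are at most $k\ell^{5n}\le e^{KnA}$ chains.

Let the *energy* $E$ of a chain be the sum of $C_j^2+(C_j'')^2$ over it, and let $n'=(1-o(1))n$ be its length. Under (R1), the non-records contribute a factor at most $(3\ell^2)^{\ell/\sqrt m}\le2^n$ to the product defining $M_v$. By the inequality of arithmetic and geometric means, the whole product is at most $2^n(2/m+2E/n')^{n'}$. For large $k$ it is therefore at most

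$$A^{2n}\ \text{ if }E\le KnA,\qquad\qquad m^{-n/2}\le k^{-10}\ \text{ if }E\le KnA/m.\tag{6.2}$$

*Property (R2).* Fix a template and at most $m$ chains whose windows are all disjoint. Their total energy, multiplied by $m$, is a sum of at most $nm$ independent variables with a uniformly bounded exponential moment. There are at most $e^{KnmA}$ choices of template and chains. So, outside an event of negligible probability, the total energy is at most $KnA$ for all of them.

Taking one chain in (6.2) gives $M_v\le A^{2n}$. Among $m$ chains whose starting points $u$ are at mutual distances at least $R$, one has energy at most $KnA/m$. Hence $\{M_v>k^{-10}\}$ contains no $m$ such points, and (R2) follows.

*Property (R3).* For an integer $a$, take the template

$$(v_a)_{ji}=\operatorname{sign}\zeta\big(a+2m(j-1)+i\big).$$

It depends only on the noise in $(a,a+R/2)$. It is thus independent of the noise used by any chain with $|u-a|\ge R$. By a union bound over $a$ and over these chains, all their energies are at most $KnA/m$, with probability at least $1-k^{-3}$. By (6.2), the first requirement for a landmark holds at every integer $a$.

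For fixed $j$ and $y$, the variables $C_j(a+y)$ and $C_j''(a+y)$ have means $\Gamma(y)$ and $\Gamma''(y)$. Each is an average of $m$ sub-Gaussian terms, and each term shares noise with at most four others. Splitting the terms into five independent families shows that a deviation larger than $m^{-1/4}/4$ has probability at most $Ke^{-c\sqrt m}$.

So, with probability tending to one, no such deviation occurs for any $j\le n$ and any lattice point $|y|\le2R$. Under (R1), this implies the second requirement for a landmark.

These lattice events are independent for integers $a$ spaced $\lceil10R\rceil$ apart. An arc of length $\ell^5$ contains at least $\ell^3/20$ such integers. The probability that some arc contains no successful one is at most $k2^{-\ell^3/20}$. This proves (R3). ∎
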